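\documentclass{siamart190516}
\usepackage{amsmath,amssymb,algpseudocode}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\sfar}{\textsc{SFAR2}}
\newcommand{\arc}{\textsc{AR2}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{Nonconvex partially separable optimization in as few matrix passes as least squares, up to a logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonconvex objectives that are the sum of a quadratic and of small element functions with Lipschitz Hessians. We count passes over the matrices that define the objective, where a pass is a product with a block of vectors. We assume exact arithmetic, a bounded Hessian and a known bound on the initial optimality gap, but neither sparsity nor spectral decay. We show that one reduced model, built by randomized block Krylov iterations at the starting point, never has to be refreshed. Cubic regularization on this model, followed by a single corrector step, yields an approximate second-order point with gradient norm at most $\epsilon$ after $\tO(\epsilon^{-1})$ passes, with high probability. The blocks are wide: their size is logarithmic in the problem size, but of order $\epsilon^{-12}$. Blocks of any smaller size $k$, at least logarithmic, give $\tO(\epsilon^{-7/4}k^{-1/16})$ passes. We also prove two lower bounds, for dimensions that are large compared with the block size. Randomized methods need $\Omega(\epsilon^{-1})$ passes already for linear least squares, and deterministic methods need $\Omega(\epsilon^{-7/4})$ passes for the nonconvex class.
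\end{abstract}

\begin{keywords}
Cubic regularization, partially separable functions, block Krylov subspaces, randomized sketching, worst-case complexity
\end{keywords}

\begin{AMS}
65K05, 68W20, 90C26, 90C60
\end{AMS}

\section{Introduction}
We study the unconstrained, possibly nonconvex problem
\begin{equation}\label{pb}
\min_{x\in\IR^n} f(x)=c^Tx+\frac12x^TQx+\sum_{i=1}^m\varphi_i(A_ix),
\end{equation}
where $Q$ is symmetric, $A_i\in\IR^{b\times n}$, and each element function $\varphi_i$ has a small number $b$ of arguments. This is the partially separable form of Griewank and Toint \cite{GT82}. It covers quadratics with separable nonconvex penalties, lattice energies and robust regression. The matrix $A\in\IR^{mb\times n}$ obtained by stacking the $A_i$ may be dense, and so may $Q$.

We seek an $(\epsilon,\epsilon_H)$-approximate second-order point, that is, a point $x$ with
\begin{equation}\label{sosp}
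\|\nabla f(x)\|\le\epsilon\qquad\mbox{and}\qquad\nabla^2f(x)\succeq-\epsilon_HI.
\end{equation}
Cubic regularization (\arc) finds one in $\cO(\epsilon^{-3/2}+\epsilon_H^{-3})$ iterations \cite{NP06,CGT22}, but every iteration poses a new $n$-dimensional linear algebra problem. Bellavia, Palitta, Porcelli and Simoncini \cite{BPPS} proposed to \emph{freeze} a Krylov subspace over many iterations, and to correct the reduced steps by regularized Newton steps. They proved that the iteration bound of \arc\ for first-order points survives, and they observed that the subspace rarely needs a refresh. Their analysis does not show that freezing saves any work in the worst case. We ask how much of the nonlinear iteration a single Krylov construction can support.

The cost of a block Krylov method is commonly measured in passes over the matrix \cite{MM15}. For \eqref{pb}, a \emph{pass of width $k$} returns $QV_1$, $AV_2$ and $A^TV_3$ for three chosen matrices with at most $k$ columns each. Methods know $c$ and the $\varphi_i$, and they access $Q$ and $A$ only through passes. Width $n$ would reveal the whole problem, so we are interested in widths that grow only logarithmically with the problem size. A gradient or a Hessian-vector product costs two passes of width one. Accelerated methods therefore attain \eqref{sosp} with $\epsilon_H=\sqrt\epsilon$ in $\tO(\epsilon^{-7/4})$ passes \cite{AABHM,CDHS18}. For linear least squares, by contrast, Krylov methods need $\cO(\epsilon^{-1})$ passes \cite{Nem92}.

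We show that this gap can be closed. In the summary below, assumptions AS.1--AS.3 of section~\ref{sec:pre} hold, their constants and $b$ are fixed, and the upper bounds hold with high probability.
\begin{enumerate}
\item One frozen model, built from the Hessian at $x_0$, leads to a point satisfying \eqref{sosp} in
$$\tO\big(\epsilon^{-1}+\epsilon_H^{-1/2}\big)$$
passes (Theorem~\ref{th:main}). For $\epsilon_H=\sqrt\epsilon$ the width is $\tO(\epsilon^{-12})$. A smaller width $k$, at least logarithmic, gives $\tO(\epsilon^{-7/4}k^{-1/16})$ passes (Theorem~\ref{th:trade}).
\item For dense matrices with $m=\cO(n)$, and $\epsilon_H^2=\epsilon\ge n^{-1/40}$, the total arithmetic cost is $n^{2+o(1)}\epsilon^{-1}$ (Corollary~\ref{cor:dense}). Accelerated methods need $\tO(n^2\epsilon^{-7/4})$.
\item For every width, and large enough $n$, randomized methods need $\Omega(\epsilon^{-1})$ passes (Theorem~\ref{th:rand}) and deterministic methods need $\Omega(\epsilon^{-7/4})$ passes (Theorem~\ref{th:det}).
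\end{enumerate}
Thus the optimal exponent is $1$ with randomization and wide blocks, and it is $7/4$ without randomization, whatever the width. The gain is in the number of passes, and we claim no reduction in the total number of matrix-vector products.

The mechanism is as follows. Within a bounded distance of $x_0$, the gradient of $f$ differs from that of its quadratic model by $A^Tz$, where $z$ has a small $\ell_1$ norm. To predict how the elements respond to any such $z$, it is enough to know $AP^{-1}A^T$ \emph{entrywise}, where $P$ is a regularized Hessian at $x_0$. A random sketch provides an entrywise approximation of low rank, even when the eigenvalues do not decay.

\subsection*{Related works}
For general functions with Lipschitz gradient and Hessian, $\cO(\epsilon^{-7/4})$ gradients suffice to find a first-order point \cite{LL23}. Improving on \cite{CDHS21}, Zhou \cite{Zhou26} proved that this is optimal for deterministic methods, and Zhang et al.\ \cite{Zhang26} extended the lower bound to randomized methods. Even with full Hessians, $\Omega(\epsilon^{-3/2})$ evaluations are necessary \cite{CDHS20}, and parallel queries do not reduce the number of rounds below this \cite{ZHTS25}. These lower bounds concern black-box objectives, and our method avoids them by using the form \eqref{pb}.

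Reusing a Hessian saves work when $n$ is small relative to $1/\epsilon$ \cite{DCJ23,ABSZ25}. Subspace methods give provable gains when the Hessian has low rank or decaying eigenvalues \cite{Liu23,CST25}. We assume neither.

The idea of a frozen predictor followed by a full-space corrector comes from \cite{BPPS}. There the predictor supplies a shift, whereas here it supplies the vector $z$. Recovering a solution from the dual variables of a sketched problem is known for convex problems, under spectral decay or sparsity of the dual solution \cite{ZMJYZ13,YZJZ15,LPP19}, and our corrector is a nonconvex relative of that idea. Sketches that locate large coordinates are also used in interior point methods \cite{BLSS20}. We are not aware of an earlier $\tO(\epsilon^{-1})$ pass bound for \eqref{pb} under our assumptions.

\subsection*{Outline}
Section~\ref{sec:pre} states the assumptions and two auxiliary results. Section~\ref{sec:alg} presents the method, and section~\ref{sec:comp} analyzes it. Section~\ref{sec:low} contains the lower bounds, and section~\ref{sec:concl} some conclusions. Appendix~\ref{app} treats global minimization.

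\subsection*{Notation}
The Euclidean and spectral norms are written $\|\cdot\|$. For $y\in\IR^{mb}$ with blocks $y_i\in\IR^b$, we set $\|y\|_\infty=\max_i\|y_i\|$ and $\|y\|_1=\sum_i\|y_i\|$. For a set $S$ of blocks, $I_S$ is the projector onto them and $y_S=I_Sy$. The symbol $\tO$ hides factors that are logarithmic in the dimensions, the problem parameters and the inverse failure probability.

\section{Preliminaries}\label{sec:pre}
We work in exact arithmetic, and assume that positive constants $L_1$, $L_2$ and $\Delta$ with the following properties are known.
\begin{description}
\item[AS.1] $\|A\|\le1$, and each $\varphi_i$ has an $L_2$-Lipschitz Hessian on $\IR^b$.
\item[AS.2] $\|\nabla^2f(x)\|\le L_1$ for all $x\in\IR^n$.
\item[AS.3] $f(x_0)-\inf f\le\Delta$.
\end{description}
The condition on $A$ is a normalization. AS.1 implies that $\nabla^2f$ is $L_2$-Lipschitz, although its best Lipschitz constant may be smaller.

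The method has a shift $\lambda$, a radius $R$ and a probability $p\in(0,1)$ as parameters. They satisfy
\begin{equation}\label{kappa}
0<\lambda\le L_1,\qquad\kappa:=L_2R/\lambda\ge1.
\end{equation}
Fix a point $x$, and let $g=\nabla f(x)$ and $H=\nabla^2f(x)$. Then
\begin{equation}\label{taylor}
f(x+s)-f(x)=g^Ts+\tfrac12s^THs+r(As),\qquad r(y)=\sum_ir_i(y_i),
\end{equation}
where $r_i$ is the remainder of the second-order expansion of $\varphi_i$ at $A_ix$.

\subsection{The truncated remainder}
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $\theta>0$ define
$$\tilde r_i(t)=\chi(\|t\|/\theta)\,r_i(t),\qquad\tilde r(y)=\sum_i\tilde r_i(y_i).$$
On the shell $\theta\le\|t\|\le2\theta$, the $j$th derivative of the cutoff is $\cO(\theta^{-j})$, and the derivative of $r_i$ of order $3-j$ is $\cO(L_2\theta^j)$ almost everywhere. By the Leibniz rule, $\nabla^2\tilde r_i$ is $L$-Lipschitz with $L:=c_1L_2$, where $c_1\ge1$ is an absolute constant. Both $r_i$ and $\tilde r_i$ vanish at the origin together with their first two derivatives. Hence, for $\psi\in\{r_i,\tilde r_i\}$,
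\begin{equation}\label{growth}
|\psi(t)|\le\tfrac L6\|t\|^3,\qquad\|\nabla\psi(t)\|\le\tfrac L2\|t\|^2,\qquad\|\nabla^2\psi(t)\|\le L\|t\|.
\end{equation}
The truncation makes $\tilde r$ insensitive to errors that are small in every block, however large their Euclidean norm may be.

\begin{lemma}{\bf(Blockwise errors)}\label{lem:trunc}
If $\|\tilde y-y\|_\infty\le\theta/4$, then
\begin{gather*}
|\tilde r(\tilde y)-r(y)|\le L\theta\|y\|^2,\qquad\|\nabla\tilde r(\tilde y)-\nabla r(y)\|\le3L\theta\|y\|,\\
\|\nabla^2\tilde r(\tilde y)-\nabla^2r(y)\|\le5L\theta.
\end{gather*}
\end{lemma}
\begin{proof}
It suffices to treat one block. The functions $\tilde r_i$ and $r_i$ agree near $y_i$ unless $\|y_i\|\le2\theta$. In that case \eqref{growth} bounds the differences of their values, gradients and Hessians at $y_i$ by $L\theta\|y_i\|^2/3$, $2L\theta\|y_i\|$ and $4L\theta$.

Next, $\tilde r_i$ vanishes near the segment $[y_i,\tilde y_i]$ unless $\|y_i\|\ge3\theta/4$. In that case all points of the segment have norm at most $4\|y_i\|/3$. Along it, the value, gradient and Hessian of $\tilde r_i$ then change by at most $2L\theta\|y_i\|^2/9$, $L\theta\|y_i\|/3$ and $L\theta/4$. Adding the two contributions gives the result.
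\end{proof}

\subsection{Deflation of negative curvature}
The next lemma is a variant of the usual analysis of randomized block Krylov methods \cite{MM15}.

\begin{lemma}{\bf(Deflation)}\label{lem:defl}
Let $k<n$. With $\cO\big(\sqrt{L_1/\lambda}\,\log\frac{2nL_1}{p\lambda}\big)$ passes of width $k$, one can compute $U\in\IR^{n\times k}$ with orthonormal columns such that, with probability at least $1-p$,
\begin{equation}\label{alt}
U^THU\preceq-\tfrac\lambda2I\qquad\mbox{or}\qquad H+2L_1UU^T\succeq-4\lambda I.
\end{equation}
\end{lemma}
\begin{proof}
Let $\beta=\sqrt{\lambda/(4L_1)}$, $\Gamma_0=(2n/p)^3$ and $\Gamma=\Gamma_0/\beta$. With $T_d$ the Chebyshev polynomial of degree $d=\lceil\sqrt{8L_1/\lambda}\log(2\Gamma)\rceil$, put
$$\pi(t)=T_d\Big(1-\frac{2(t+\lambda)}{L_1+\lambda}\Big).$$
Then $|\pi|\le1$ on $[-\lambda,L_1]$, and $\pi$ decreases on $(-\infty,-\lambda]$. At $t=-2\lambda$ and $t=-3\lambda$ the argument of $T_d$ is $1+t_1$ and $1+2t_1$, where $\lambda/L_1\le t_1\le1$. The derivative of $\operatorname{arccosh}$ is at least $(8t_1)^{-1/2}$ on $(1,1+2t_1]$. Therefore
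$$\pi(-2\lambda)\ge\Gamma,\qquad\pi(-3\lambda)\ge\Gamma\pi(-2\lambda).$$

Draw a standard Gaussian $\Omega_0\in\IR^{n\times k}$, and choose $U$ whose range contains that of $\pi(H)\Omega_0$. Let $\Xi\in\IR^{k\times k}$ hold the coordinates of $\Omega_0$ along the $k$ lowest eigenvectors of $H$. The number $\|\Xi^{-1}\|_F^2$ is the sum of the inverse squared distances of each column of $\Xi$ from the span of the others, and each distance is the modulus of a standard normal variable. So $\|\Xi^{-1}\|\le2k^{3/2}/p$ with probability at least $1-p/2$. Also $\|\Omega_0\|_F^2\le2nk/p$ with probability at least $1-p/2$. On both events, $\|\Omega_0a\|\le\Gamma_0\|\Xi a\|$ for all $a$.

Suppose that the $k$th lowest eigenvalue is at most $-2\lambda$. Every $v=\pi(H)\Omega_0a$ has $\|v\|\ge\Gamma\|\Xi a\|$, so these vectors fill the range of $U$. The component of $v$ on the eigenvalues above $-\lambda$ has norm at most $\|\Omega_0a\|\le\beta\|v\|$. Thus $v^THv\le(-\lambda+2L_1\beta^2)\|v\|^2$, which is the first alternative.

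Otherwise, let $\Pi$ be the spectral projector for the eigenvalues at most $-3\lambda$, and let $e$ be a unit vector in its range. Choose $a$ so that $\pi(H)\Omega_0a$ agrees with $e$ along the $k$ lowest eigenvectors and $\|\Xi a\|\le1/\pi(-3\lambda)$. The remaining eigenvalues exceed $-2\lambda$, so
$$\|\pi(H)\Omega_0a-e\|\le\Gamma_0\,\pi(-2\lambda)/\pi(-3\lambda)\le\beta.$$
Hence $\|(I-UU^T)\Pi\|\le\beta$, and every unit vector $v$ satisfies $\|\Pi v\|\le\|U^Tv\|+\beta$. It follows that
$$v^THv\ge-3\lambda-L_1\|\Pi v\|^2\ge-4\lambda-2L_1\|U^Tv\|^2.$$
\end{proof}

\section{The new \sfar\ algorithm}\label{sec:alg}
We call the method Sketched Frozen \arc\ (\sfar). It uses the threshold $\theta=\lambda/(6L)$ and the constants
\begin{equation}\label{par}
\begin{gathered}
K=10LR^2,\qquad\delta=\frac\theta{8K},\qquad k=\Big\lceil\frac{c_2b^2}{(\lambda\delta)^2}\log\frac{2mb}p\Big\rceil,\qquad\omega=\sqrt{\frac2\lambda},\\
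\varrho=\frac\theta{2\omega},\qquad\sigma=\frac{12\lambda R^2}{\varrho^3},\qquad\tau=\min\Big\{\frac\varrho4,\frac{\lambda R}{\sqrt{10L_1}}\Big\},\qquad\gamma=\frac\lambda{10L_1}.
\end{gathered}
\end{equation}
Here $c_2\ge1$ is an absolute constant, fixed in Lemma~\ref{lem:jl}. Since $1/(\lambda\delta)=480c_1^2\kappa^2$, we have $k=\cO(b^2\kappa^4\log(2mb/p))$.

Suppose that the second alternative in \eqref{alt} holds. The spectrum of $P=H+2L_1UU^T+6\lambda I$ then lies in $[2\lambda,9L_1]$. The function $t^{-1/2}$ is analytic and bounded by $\lambda^{-1/2}$ in the Bernstein ellipse of this interval that passes through $\lambda$. By \cite[Theorem 8.2]{Tre13}, a Chebyshev interpolant of degree $\cO(\sqrt{L_1/\lambda}\log(2L_1/\lambda))$ approximates it on the interval with relative error at most $\lambda/(30L_1)$. Let $M$ be this polynomial evaluated at $P$. Then $\|M^{-2}-P\|\le\lambda$, so that
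\begin{equation}\label{ME}
\lambda I\preceq M^{-2}\preceq10L_1I,\qquad5\lambda I\preceq E:=M^{-2}-H-2L_1UU^T\preceq7\lambda I.
\end{equation}
We absorb the polynomial approximation error into the regularization by setting
$$\hat f(s)=f(x+s)-f(x)+\tfrac12s^TEs.$$

Let $Z$ be an orthonormal basis of the range of $M[U,g]$, and let $X=MZ$ and $B=AM(I-ZZ^T)$. Every step has a unique representation $s=M(Za+v)$ with $Z^Tv=0$. In these variables \eqref{taylor} gives
\begin{equation}\label{fhat}
\hat f(s)=q(a)+\tfrac12\|v\|^2+r(AXa+Bv),
\end{equation}
where $q(a)=g^TXa+\frac12\|a\|^2-L_1\|U^TXa\|^2$.

We now replace $v$ by a variable $w\in\IR^k$. Draw $\Omega\in\IR^{n\times k}$ with independent $N(0,1/k)$ entries, and compute $C=B\Omega$ and $Y=[AX,\,C]$. The \emph{frozen model} is
\begin{equation}\label{model}
F(u)=q(a)+\tfrac12\|w\|^2+\tilde r(Yu),\qquad u=(a,w).
\end{equation}
It has at most $2k+1$ variables, and it can be evaluated without any pass. It is not a restriction of $\hat f$ to a subspace. The \emph{corrector} returns to $\IR^n$ from a vector $\zeta\in\IR^{mb}$ with $w\approx-C^T\zeta$, through
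\begin{equation}\label{corr}
s(a,\zeta)=M(Za-B^T\zeta).
\end{equation}
The matrices $M$ and $B$ are only applied to blocks and are never formed. Finally, the active elements at $u$ and their displacement are
$$S(u)=\{i:\|(Yu)_i\|\ge\theta/2\},\qquad h(u)=\|(Yu)_{S(u)}\|.$$
The method is stated in Algorithms~\ref{alg:outer} and~\ref{alg:inner}.

\begin{algorithm}[t]
\caption{The Sketched Frozen \arc\ (\sfar) algorithm}\label{alg:outer}
\begin{algorithmic}[1]
\Require A point $x=x_0$, and parameters $\lambda$, $R$, $p$ satisfying \eqref{kappa}.
\State {\bf Step 1: Deflation.} Evaluate $f$, $g$ and the element Hessians at $x$. If $k\ge n$, set $U=I$ and go to Step 3. Otherwise compute $U$ by Lemma~\ref{lem:defl}.
\State {\bf Step 2: Negative curvature.} If $U^THU\preceq-\frac\lambda2I$, draw $\xi$ uniformly from $\{\pm1\}^k$, set $s=\pm3RU\xi/\sqrt k$ with $g^Ts\le0$, and go to Step 6.
\State {\bf Step 3: Model construction.} Build the model \eqref{model}.
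\State {\bf Step 4: Predictor.} Obtain $(u,\zeta)$, with $u=(a,w)$, from Algorithm~\ref{alg:inner}.
\State {\bf Step 5: Corrector.} Compute $s=s(a,\zeta)$ by \eqref{corr}.
\State {\bf Step 6: Termination or refresh.} If $f(x+s)>f(x)-\lambda R^2$, return $x+s$. Otherwise replace $x$ by $x+s$ and go to Step 1.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Cubic regularization on the frozen model}\label{alg:inner}
\begin{algorithmic}[1]
\State Set $u=0$ and $\zeta=0$.
\State If $F(u)\le-2\lambda R^2$ or $h(u)\ge2R$, return $(u,\zeta)$.\label{exit1}
\State Set $z=\nabla\tilde r(Yu)$ and $D=\nabla^2\tilde r(Yu)$.
\State If $\|\nabla F(u)\|\le\tau$ and $\nabla^2F(u)\succeq-\gamma I$, return $(u,z)$.\label{exit2}
\State Compute a global minimizer $d$ of $\nabla F(u)^Td+\frac12d^T\nabla^2F(u)d+\frac\sigma3\|d\|^3$.
\State Set $\mu=\sigma\|d\|$ and $t=\min\{1,\varrho/\|d\|\}$.
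\State Replace $u$ by $u+td$ and $\zeta$ by $\zeta+\frac t{1+\mu}(z+DYd-\zeta)$. Go to Line~\ref{exit1}.
\end{algorithmic}
\end{algorithm}

\section{Complexity analysis of finding second-order optimality points}\label{sec:comp}
We need only one property of $\Omega$. It holds for all vectors at once, so it does not matter that the iterates depend on $\Omega$.

\begin{lemma}{\bf(Entrywise accuracy)}\label{lem:jl}
Suppose that \eqref{ME} holds. With probability at least $1-p$, all $\zeta$ and $u$ satisfy
\begin{equation}\label{jl}
\|(CC^T-BB^T)\zeta\|_\infty\le\delta\|\zeta\|_1,\quad\|Yu\|_\infty\le\omega\|u\|,\quad\|C^T\zeta\|\le\omega\|\zeta\|_1.
\end{equation}
\end{lemma}
\begin{proof}
The $mb$ rows of $B$ have norm at most $\lambda^{-1/2}$ and are independent of $\Omega$. Apply the Gaussian Johnson--Lindenstrauss lemma \cite{IM98}, with distortion $\lambda\delta/b$, to their pairwise sums and differences. If $c_2$ is large enough, then with probability at least $1-p$ every entry of $CC^T-BB^T$ has modulus at most $\delta/b$. Each $b\times b$ block then has norm at most $\delta$, which proves the first inequality. Since $AXX^TA^T+BB^T=AM^2A^T$, each block row $Y_i$ satisfies $\|Y_i\|^2\le1/\lambda+\delta\le\omega^2$. This proves the other two.
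\end{proof}

In the next three lemmas we assume \eqref{ME} and \eqref{jl}. We call $\zeta$ a \emph{certificate} for $u=(a,w)$ if
$$\|\zeta\|_1\le K\qquad\mbox{and}\qquad\|w+C^T\zeta\|\le\varrho/4.$$

\begin{lemma}{\bf(Transfer of function values)}\label{lem:val}
Let $\zeta$ be a certificate for $u=(a,w)$, and let $s=s(a,\zeta)$. Then $\|Yu-As\|_\infty\le\theta/4$, $h(u)\le2\|s\|$, and
\begin{gather}
|\hat f(s)-F(u)|\le L\theta(\|s\|^2+2R^2),\label{val}\\
f(x+s)-f(x)\le F(u)-2\lambda\|s\|^2+2L\theta R^2.\label{dec}
\end{gather}
\end{lemma}
\begin{proof}
We have $Yu-As=C(w+C^T\zeta)+(BB^T-CC^T)\zeta$, so $\|Yu-As\|_\infty\le\omega\varrho/4+\delta K=\theta/4$. For $i\in S(u)$ this gives $\|(Yu)_i\|\le2\|A_is\|$, and hence $h(u)\le2\|s\|$. Moreover,
\begin{align*}
\tfrac12\big|\|B^T\zeta\|^2-\|w\|^2\big|&\le\tfrac12\delta K^2+\omega K\frac\varrho4+\frac{\varrho^2}{32}\\
&=\frac{15}8L\theta R^2+\frac{\theta^2\lambda}{256}\le2L\theta R^2,
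\end{align*}
because \eqref{kappa} gives $\lambda\le LR$ and $\theta\le R$. Comparing \eqref{fhat} with \eqref{model} by Lemma~\ref{lem:trunc} yields \eqref{val}. Then \eqref{dec} follows from $E\succeq5\lambda I$ and $L\theta\le\lambda/6$.
\end{proof}

The next lemma shows that cubic regularization carries a certificate along with its iterates. The reason is that the shifted linear system defining a cubic step expresses the new $w$ as a convex combination.

\begin{lemma}{\bf(The predictor)}\label{lem:inner}
Algorithm~\ref{alg:inner} stops after $\cO((\kappa^2L_1/\lambda)^3)$ iterations, each of which evaluates $\cO(\kappa^2)$ element functions. Its output satisfies $F(u)\le0$, and $\zeta$ is a certificate for $u$.
\end{lemma}
\begin{proof}
Consider an iteration that gets past Line~\ref{exit1}, and write $S=S(u)$ and $h=h(u)<2R$. Then $|S|\le4h^2/\theta^2\le16R^2/\theta^2=\cO(\kappa^2)$. Both $z$ and $D$ are supported on $S$, and \eqref{growth} gives
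\begin{equation}\label{zD}
\|z\|_1\le\tfrac L2h^2\le2LR^2,\qquad\sum_i\|D_i\|\le\frac{2Lh^2}\theta\le\frac{8LR^2}\theta,
\end{equation}
where the $D_i$ are the diagonal blocks of $D$.

A displacement of norm at most $\varrho$ changes each block of $Yu$ by at most $\theta/2$. So only the elements in $S$ contribute to $F$ on the ball of radius $\varrho$ around $u$. On this ball $\nabla^2F$ has Lipschitz constant at most
$$L|S|\omega^3\le2L\theta R^2/\varrho^3\le\sigma.$$
A global minimizer of the cubic model satisfies \cite[Theorem 8.2.8]{CGT22}
\begin{equation}\label{shift}
(\nabla^2F(u)+\mu I)d=-\nabla F(u),\qquad\nabla^2F(u)+\mu I\succeq0.
\end{equation}
Hence $\nabla F(u)^Td\le0$, and
\begin{equation}\label{Fdec}
F(u+td)-F(u)\le\Big(t-\frac{t^2}2\Big)\nabla F(u)^Td+\sigma\|d\|^3\Big(\frac{t^3}3-\frac{t^2}2\Big)\le-\frac\sigma6\|td\|^3.
\end{equation}
Thus $F$ decreases from $F(0)=0$. A step with $t<1$ decreases it by at least $\sigma\varrho^3/6=2\lambda R^2$, so such a step is the last one.

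The $w$-block of the linear system in \eqref{shift} reads
$$(1+\mu)d_w=-w-C^T(z+DYd).$$
The update of $\zeta$ therefore preserves the identity $w=-C^T\zeta$. By \eqref{zD}, $\|DY(td)\|_1\le\frac\theta2\sum_i\|D_i\|\le4LR^2$. If $t=1$, the new $\zeta$ is a convex combination of the old one and $z+DYd$, so the bound $\|\zeta\|_1\le6LR^2$ is preserved. If $t<1$, the new $\zeta$ is a convex combination of the old one and $z$, plus $DY(td)/(1+\mu)$, so $\|\zeta\|_1\le K$. An exit in Line~\ref{exit1} thus returns a certificate. So does an exit in Line~\ref{exit2}, because $w+C^Tz=\nabla_wF(u)$ and $\tau\le\varrho/4$.

After a step with $t=1$, the Lipschitz bound and \eqref{shift} give $\|\nabla F(u+d)\|\le2\sigma\|d\|^2$ and $\nabla^2F(u+d)\succeq-2\sigma\|d\|I$. Every step but the last therefore has
$$\|d\|\ge d_{\min}:=\min\{\sqrt{\tau/(2\sigma)},\,\gamma/(2\sigma)\}.$$
By \eqref{Fdec} there are at most $(\varrho/d_{\min})^3$ such steps. Since $\lambda R^2/\varrho^2=8R^2/\theta^2=\cO(\kappa^2)$, the definitions \eqref{par} give $\varrho/d_{\min}=\cO(\kappa^2L_1/\lambda)$.
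\end{proof}

We now show that a second-order point of the small model yields a second-order point of $f$, with respect to all directions of $\IR^n$.

\begin{lemma}{\bf(Transfer of optimality)}\label{lem:opt}
If Algorithm~\ref{alg:inner} stops in Line~\ref{exit2}, then $s=s(a,z)$ satisfies
$$\|\nabla f(x+s)\|\le\lambda R+8\lambda\|s\|,\qquad\nabla^2f(x+s)\succeq-9\lambda I.$$
\end{lemma}
\begin{proof}
The vector $Mg$ and the columns of $MU$ lie in the range of $Z$. Using $H+E=M^{-2}-2L_1UU^T$ and $MA^Tz-B^Tz=ZX^TA^Tz$, we obtain
\begin{equation}\label{newton}
M\big(g+(H+E)s+A^Tz\big)=Z\big(\nabla q(a)+X^TA^Tz\big)=Z\nabla_aF(u).
\end{equation}
In other words, $s$ is an inexact regularized Newton step with right-hand side $-(g+A^Tz)$. It follows that
$$\nabla f(x+s)=M^{-1}Z\nabla_aF(u)+A^T(\nabla r(As)-z)-Es.$$
By \eqref{ME} and Lemmas~\ref{lem:trunc} and~\ref{lem:val}, the three terms have norms at most $\lambda R$, $3L\theta\|s\|$ and $7\lambda\|s\|$. This proves the first claim.

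For the second, let $S=S(u)$ and $D'=D+L\theta I_S$. We show that
\begin{equation}\label{psd}
\gamma M^{-2}+H+E+A^TD'A\succeq0.
\end{equation}
At the vector $M(Za'+v)$, with $Z^Tv=0$, the quadratic form of this matrix is
$$\Psi(a',v)=(1+\gamma)(\|a'\|^2+\|v\|^2)-2L_1\|U^TXa'\|^2+\eta^TD'\eta,$$
where $\eta=AXa'+Bv$. Suppose that the minimum of $\Psi$ on the unit sphere is $-\nu<0$, and let $(a',v)$ attain it. Stationarity in $v$ gives $v=-B^T\xi$ with $\xi=D'\eta/(1+\gamma+\nu)$. On $S$ we have $\|D_i\|\le L\|(Yu)_i\|$ and $\|D'_i\|\le3L\|(Yu)_i\|$. Since $h(u)<2R$, the Cauchy--Schwarz inequality gives
$$\|\xi\|_1\le6LR\|\eta_S\|,\qquad\|D\eta\|_1\le2LR\|\eta_S\|.$$

Now test the model along $u'=(a',-C^T\xi)$. By \eqref{jl}, $\|Yu'-\eta\|_\infty\le\delta\|\xi\|_1$ and $\|C^T\xi\|^2\le\|v\|^2+\delta\|\xi\|_1^2$. Also $\gamma\le1/10$, and $\delta\sum_i\|D_i\|\le1/10$ by \eqref{zD}. Therefore
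\begin{align*}
0&\le u'^T(\nabla^2F(u)+\gamma I)u'\\
&\le\Psi(a',v)-L\theta\|\eta_S\|^2+\Big(1+\gamma+\delta\sum_i\|D_i\|\Big)\delta\|\xi\|_1^2+2\delta\|\xi\|_1\|D\eta\|_1\\
&\le-\nu-L\theta\|\eta_S\|^2+68\,\delta L^2R^2\|\eta_S\|^2.
\end{align*}
Since $\delta L^2R^2=L\theta/80$, the last line is negative. This contradiction proves \eqref{psd}.

Finally, $\nabla^2f(x+s)=H+A^T\nabla^2r(As)A$, and $\|\nabla^2r(As)-D'\|\le6L\theta\le\lambda$ by Lemma~\ref{lem:trunc}. The second claim follows from \eqref{psd}, $E\preceq7\lambda I$ and $\gamma M^{-2}\preceq\lambda I$.
\end{proof}

\begin{proposition}{\bf(One outer iteration)}\label{prop}
Suppose that {\rm AS.1}, {\rm AS.2} and \eqref{kappa} hold. An iteration of Algorithm~\ref{alg:outer} uses $\cO\big(\sqrt{L_1/\lambda}\,\log\frac{2nL_1}{p\lambda}\big)$ passes of width at most $2k+1$. With probability at least $1-3p$, its step satisfies $f(x+s)\le f(x)-\lambda R^2$ or
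\begin{equation}\label{done}
\|\nabla f(x+s)\|\le9\lambda R\qquad\mbox{and}\qquad\nabla^2f(x+s)\succeq-9\lambda I.
\end{equation}
\end{proposition}
\begin{proof}
Apart from $\cO(1)$ passes, the iteration calls Lemma~\ref{lem:defl} at most once and applies $M$ to a bounded number of blocks. This gives the pass count. We may assume \eqref{alt}, which fails with probability at most $p$. When $U=I$, its second alternative is trivial.

Suppose that the step comes from Step 2. The rows of $AU$ have norm at most one, and $k\ge32b\kappa^2\log(2mb/p)$. By Hoeffding's inequality, with probability at least $1-p$,
$$\|As\|_\infty\le3R\sqrt{2b\log(2mb/p)/k}\le3\lambda/(4L_2).$$
Since $\|s\|=3R$, \eqref{taylor} then gives
$$f(x+s)-f(x)\le\Big(-\frac\lambda4+\frac{L_2}6\|As\|_\infty\Big)\|s\|^2\le-\frac98\lambda R^2.$$

Otherwise \eqref{ME} holds, and \eqref{jl} holds with probability at least $1-p$. By Lemma~\ref{lem:inner} we may apply \eqref{dec}, in which $F(u)\le0$ and $2L\theta R^2\le\lambda R^2$. If $F(u)\le-2\lambda R^2$ or $\|s\|\ge R$, this gives the required decrease. In the remaining case $h(u)\le2\|s\|<2R$, so the predictor stopped in Line~\ref{exit2}. Lemma~\ref{lem:opt} then gives \eqref{done}.
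\end{proof}

The main result follows by asking for a decrease larger than $\Delta$.

\begin{theorem}\label{th:main}
Suppose that {\rm AS.1--AS.3} hold. Let $\epsilon>0$, $\epsilon_H\in(0,L_1]$ and $p\in(0,1/3)$, and set
$$\lambda=\min\Big\{\frac{\epsilon^2}{162\Delta},\frac{\epsilon_H}9\Big\},\qquad R=\frac\epsilon{9\lambda},$$
increasing $L_2$ to $\lambda/R$ if it is smaller. With probability at least $1-3p$, \sfar\ stops in its first iteration and returns a point satisfying \eqref{sosp}. This iteration takes
$$\cO\bigg(\Big(\frac{\sqrt{L_1\Delta}}\epsilon+\sqrt{\frac{L_1}{\epsilon_H}}\,\Big)\log\frac{2nL_1}{p\lambda}\bigg)$$
passes of width $\cO(b^2\kappa^4\log(2mb/p))$, where $\kappa=\cO(1+L_2\Delta^2\epsilon^{-3}+L_2\epsilon\,\epsilon_H^{-2})$.
\end{theorem}
\begin{proof}
We have $\lambda R^2=\epsilon^2/(81\lambda)\ge2\Delta$, so AS.3 excludes the decrease in Proposition~\ref{prop}. Hence Step 6 stops the method and \eqref{done} holds, with $9\lambda R=\epsilon$ and $9\lambda\le\epsilon_H$. The bound on $\kappa$ follows from $L_2R/\lambda=L_2\epsilon/(9\lambda^2)$.
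\end{proof}

The number of passes does not depend on $L_2$: the strength of the nonlinearity is paid for in the width. Narrower blocks can be used at the price of some refreshes.

\begin{theorem}\label{th:trade}
Suppose that {\rm AS.1--AS.3} hold. Let $\kappa\ge1$, $0<\epsilon\le L_1^2/L_2$ and $p_0\in(0,1)$. With suitable parameters and probability at least $1-p_0$, \sfar\ attains \eqref{sosp} with $\epsilon_H=\sqrt{L_2\epsilon/\kappa}$ after
$$\tO\bigg(\frac{L_1^{1/2}L_2^{1/4}\Delta}{\epsilon^{7/4}\kappa^{1/4}}+\frac{L_1^{1/2}\kappa^{1/4}}{(L_2\epsilon)^{1/4}}\bigg)$$
passes of width $\tO(b^2\kappa^4)$.
\end{theorem}
\begin{proof}
Take $\lambda=\frac13\sqrt{L_2\epsilon/\kappa}$ and $R=\frac13\sqrt{\kappa\epsilon/L_2}$. Then \eqref{kappa} holds and $9\lambda R=\epsilon$. By Step 6, the number of iterations is at most
$$J=1+\frac\Delta{\lambda R^2}=1+\frac{27\Delta\sqrt{L_2}}{\sqrt\kappa\,\epsilon^{3/2}}.$$
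Apply Proposition~\ref{prop} to each of them with $p=p_0/(3J)$.
\end{proof}

To count arithmetic operations we make the customary conventions: a Gaussian sample and an evaluation of an element with its derivatives cost $\cO(1)$, and a dense cubic subproblem of order $k$ costs $\cO(k^3)$.

\begin{corollary}\label{cor:dense}
Suppose that {\rm AS.1--AS.3} hold with $L_1$, $L_2$, $\Delta$ and $b$ fixed, that $m=\cO(n)$, and that $Q$ and $A$ are given explicitly. For $n^{-1/40}\le\epsilon\le\min\{1,L_1^2\}$, a point satisfying \eqref{sosp} with $\epsilon_H=\sqrt\epsilon$ can be found in $n^{2+o(1)}\epsilon^{-1}$ operations, with probability at least $1-1/n$.
\end{corollary}
\begin{proof}
Theorem~\ref{th:main} with $p=1/(3n)$ has $k=\tO(\epsilon^{-12})\le n^{0.3+o(1)}$. An $n\times n$ matrix can be multiplied by an $n\times n^{0.302}$ matrix in $n^{2+o(1)}$ operations \cite{LG12}. This bounds the cost of each of the $\tO(\epsilon^{-1})$ passes, and of the $\cO(nk^2)$ operations that accompany it. By Lemma~\ref{lem:inner}, the predictor takes $\cO(\epsilon^{-24})$ iterations. Each costs $\cO(nk+k^3)$, which makes at most $n^{1.9+o(1)}$ in total.
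\end{proof}

\section{Lower bounds on the number of passes}\label{sec:low}
In this section $x_0=0$ and $b=1$. Methods know $c$ and the $\varphi_i$ completely, and their computations between passes are unrestricted.

\subsection{Randomized methods}
The following bound is classical for deterministic methods of width one \cite{Nem92}. We extend it by a rotation argument with eigenvalues of high multiplicity, in the spirit of \cite{BHSW20,Chewi23,Zhang26}.

\begin{theorem}\label{th:rand}
Let $T,k\ge1$ and $n\ge c_3kT^3$, where $c_3$ is an absolute constant. For every randomized method that makes $T$ passes of width $k$, there is a linear least-squares problem satisfying {\rm AS.1--AS.3} on which its output $x$ has
$$\|\nabla f(x)\|\ge\frac{\sqrt{L_1\Delta}}{T+2}$$
with probability at least $3/4$.
\end{theorem}
\begin{proof}
Bernstein's inequality states that $|\pi'(0)|\le(T+2)\max_{[-1,1]}|\pi|$ for polynomials of degree at most $T+2$. By the Hahn--Banach and Carath\'eodory theorems, $\pi'(0)$ is a combination of the values of $\pi$ at $J\le T+4$ distinct nodes $t_j\in[-1,1]$, with coefficients of total modulus at most $T+2$. Normalizing these moduli gives weights $\alpha_j>0$ with sum one such that
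\begin{equation}\label{quad}
\sum_j\alpha_j\pi(t_j)^2\ge\frac{\pi'(0)^2}{(T+2)^2}\qquad\mbox{if }\deg\pi\le T+2.
\end{equation}

Let $\nu=2kT+1$ and $d=9\nu J+3$, so that $n\ge Jd$. Fix a unit vector $e$. Take a symmetric matrix with eigenvalues $t_j$, each of multiplicity at least $d$, whose spectral projectors satisfy $\|P_je\|^2=\alpha_j$. Let $A$ be its conjugate by a uniformly random orthogonal matrix that fixes $e$, and let $P_j$ now denote the projectors of $A$. Set
$$f(x)=\frac{L_1}2\big\|Ax-\sqrt{2\Delta/L_1}\,e\big\|^2.$$
This has the form \eqref{pb} with $Q=0$ and $c=0$, and it satisfies AS.1--AS.3. By averaging, it suffices to treat a deterministic method on this random instance.

We reveal more than the method asks for. After $t$ passes it knows an invariant subspace $\mathcal W$, the action of $A$ on $\mathcal W$, and the vectors $e,Ae,\dots,A^te$. Initially $\mathcal W=\{0\}$. Let $\mathcal N$ denote the span of all vectors revealed so far. We process the columns of the next pass one at a time. For each, we take its component $v$ orthogonal to $\mathcal N$, reveal all the $P_jv$, and add them to $\mathcal W$. We then reveal $A^{t+1}e$, which determines the answers to the pass. The output is processed as one more column, so there are at most $\nu$ columns in all.

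Let $e'$ be the component of $e$ orthogonal to $\mathcal W$. Processing $v\ne0$ multiplies $\|P_je'\|^2$ by $1-\cos^2\vartheta_j$, where $\vartheta_j$ is the angle between $P_jv$ and $P_je'$. Conjugating $A$ by an orthogonal matrix that fixes $\mathcal N$ pointwise changes neither the distribution of $A$ nor any revealed vector, so it preserves the conditional distribution. To find the conditional law of $\vartheta_j$, we may therefore replace $v$ by a standard Gaussian vector in $\mathcal N^\perp$, independent of $A$.

The vectors in the range of $P_j$ that are orthogonal to $\mathcal W$ and to $P_je'$ form a subspace of $\mathcal N^\perp$ of dimension at least $d-\nu$. Hence $\cos^2\vartheta_j$ is at most the square of a centered normal variable of variance at most one, divided by an independent $\chi^2_{d-\nu}$ variable. Its conditional mean is at most $1/(d-\nu-2)$. The sum of these quantities over all columns and all $j$ has mean at most $1/8$. With probability at least $3/4$ it is at most $1/2$, and then $\|P_je'\|^2\ge\alpha_j/2$ for all $j$ at the end.

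The output lies in $\mathcal W+\operatorname{span}\{e,\dots,A^Te\}$. So the component of $\nabla f(x)$ orthogonal to $\mathcal W$ is $\sqrt{2L_1\Delta}\,\pi(A)e'$, where $\deg\pi\le T+2$ and $\pi'(0)=-1$. The result follows from \eqref{quad}.
\end{proof}

\subsection{Deterministic methods}
The next instance uses a chain with a one-sided potential, as in \cite{CDHS21}, slowed down by quadratic blocks, as in \cite{Zhou26}. Those works hide the chain by an arbitrary rotation of the objective. Here the separable part is fixed and known, and we hide the chain by a small perturbation of $Q$.

\begin{theorem}\label{th:det}
Fix $L_1,L_2,\Delta>0$, and let $\epsilon$ be small enough. There is a number $n_0=n_0(L_1,L_2,\Delta,\epsilon)$ with the following property. For all $k\ge1$ and even $n\ge n_0k$, a deterministic method that attains $\|\nabla f(x)\|\le\epsilon$ on all problems \eqref{pb} in $\IR^n$ satisfying {\rm AS.1--AS.3} needs
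$$\Omega\big(L_1^{1/2}L_2^{1/4}\Delta\,\epsilon^{-7/4}\big)$$
passes of width $k$ in the worst case.
\end{theorem}
\begin{proof}
\emph{The chain.} Fix a smooth $\psi$ with $\psi(0)=\psi'(0)=0$ such that $\psi'\le0$ on $\IR$, $\psi'=-2$ on $(-\infty,-\frac14]\cup[\frac14,1]$, and $\psi'=0$ on $[2,\infty)$. Let $\beta$ be an absolute constant that bounds $-\psi$, $|\psi''|$ and $|\psi'''|$.

Let $N,\ell\ge2$ and $\xi\in\IR^{N\ell}$. Put $y_0=1$. For $i\ge1$, put $y_i=\xi_i$ if $\ell$ divides $i$, and $y_i=\sqrt\ell\,\xi_i$ otherwise. With $z_j=y_{j\ell}$, define
$$\Phi(\xi)=\frac\ell2\sum_{i=1}^{N\ell}(y_i-y_{i-1})^2-\frac\ell2+\sum_{j=1}^N\psi(z_j).$$
The quadratic part equals $\frac12\xi^TG\xi-\ell^{3/2}\xi_1$, where $G$ is tridiagonal and positive definite, and $\|G\|\le4\ell^2$. We claim that
\begin{equation}\label{chain}
|z_{N-1}|<\tfrac14\ \mbox{ and }\ |z_N|<\tfrac14\quad\Longrightarrow\quad\|\nabla\Phi(\xi)\|>\tfrac1{32}.
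\end{equation}

Suppose that \eqref{chain} fails, and let $d_j=z_j-z_{j-1}$. For $1\le j<N$, the direction that changes each $y_i$ by $\max\{0,1-|i-j\ell|/\ell\}$ has norm at most $2$ in the variables $\xi$. The derivative of $\Phi$ along it is $d_j-d_{j+1}+\psi'(z_j)$. Hence
$$d_{j+1}\le d_j+\psi'(z_j)+\tfrac1{16}.$$
Let $j_0$ be the last index with $z_{j_0}\ge1$. We show by induction that, for all $j>j_0$, we have $d_j<0$, and also $d_j\le-\frac34$ if $|z_j|<\frac14$. This is clear for $j=j_0+1$. If $|z_j|\ge\frac14$, then $d_{j+1}<-1$. If $|z_j|<\frac14$, then $d_{j+1}\le-\frac{11}{16}$ and $z_{j+1}<-\frac14$. This completes the induction. At $j=N$ it gives $d_N\le-\frac34$, which contradicts $|d_N|<\frac12$.

\emph{The embedding.} For $U=[u_1,\dots,u_{N\ell}]$ with orthonormal columns, let
$$Q_U=2\beta I+U(G-2\beta I)U^T,\qquad f_U(x)=\tfrac12x^TQ_Ux-\ell^{3/2}u_1^Tx+\sum_{i\le n/2}\psi(x_i).$$
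Call $U_0$ \emph{aligned} if its columns are distinct coordinate vectors, and column $i$ is among the first $n/2$ coordinates exactly when $\ell$ divides $i$. Then $f_{U_0}(x)$ equals $\Phi(U_0^Tx)$ plus one term for each unused coordinate. Each such term is $\beta$-strongly convex, with minimum $0$ at the origin. Consequently
$$f_{U_0}(x)\ge\alpha\|x\|^2-\alpha',\qquad\|\nabla f_{U_0}(x)\|\ge\alpha\|x\|-\alpha',$$
where $\alpha,\alpha'>0$ depend only on $N$ and $\ell$.

If $U$ has the same first column as $U_0$, then $f_U-f_{U_0}$ is a quadratic form whose Hessian has norm at most $2\|G-2\beta I\|\,\|U-U_0\|$. Hence there is $\eta=\eta(N,\ell)>0$ such that $\|U-U_0\|\le\eta$ has two consequences. First, $\inf f_U\ge-(\ell/2+\beta N+1)$. Second, every $x$ with $\|\nabla f_U(x)\|\le\frac1{64}$ has norm bounded in terms of $N$ and $\ell$, and so satisfies $\|\nabla f_{U_0}(x)\|\le\frac1{32}$ and $\|(U-U_0)^Tx\|<\frac14$. By \eqref{chain}, such an $x$ cannot be orthogonal to both $u_{(N-1)\ell}$ and $u_{N\ell}$.

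\emph{The adversary.} The matrix $A$ is fixed, so only products with $Q_U$ carry information. Suppose that the method makes $T<(N-1)\ell-1$ passes. Let $u_1$ be the last coordinate vector. On receiving pass $t$, choose $u_{t+1}$ orthogonal to $u_1,\dots,u_t$ and to all columns submitted to $Q_U$ so far. Since $G$ is tridiagonal, the answers depend only on $u_1,\dots,u_{t+1}$. After the last pass, choose the remaining $u_i$ in the same way, and also orthogonal to the output.

Each choice must be orthogonal to a subspace of dimension at most $(k+1)N\ell$. Some unused coordinate vector in the required half therefore has a projection on this subspace of squared norm at most $(k+1)N\ell/(n/2-N\ell)$. Take $u_i$ to be its normalized residual. If $n/k$ is large enough in terms of $N$ and $\ell$, then $U$ is within $\eta$ of an aligned matrix. The output thus has $\|\nabla f_U\|>\frac1{64}$.

\emph{Scaling.} Let $f(x)=64\epsilon\rho\,f_U(x/\rho)$ with $\rho=\sqrt{64\beta\epsilon/L_2}$. Then AS.1 holds, and
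$$\|\nabla^2f\|\le\frac{64\epsilon}\rho(4\ell^2+3\beta),\qquad f(0)-\inf f\le64\epsilon\rho\Big(\frac\ell2+\beta N+1\Big).$$
For small $\epsilon$, AS.2 and AS.3 hold with $\ell=\Theta(L_1^{1/2}(L_2\epsilon)^{-1/4})$ and $N=\Theta(\Delta L_2^{1/2}\epsilon^{-3/2})$. The output has $\|\nabla f\|>\epsilon$ unless $T\ge(N-1)\ell-1$.
\end{proof}

For small $\epsilon$, the deterministic method of \cite{LL23} matches this bound with width one.

\section{Discussion and conclusions}\label{sec:concl}
For partially separable problems satisfying AS.1--AS.3, freezing has a provable worst-case benefit. One sketch of a regularized Hessian at $x_0$ supports the entire cubic regularization process, and the full space is entered again only for the final correction. The number of passes is that of linear least squares, up to a logarithm. No deterministic method achieves this with blocks that are narrow compared with the dimension.

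The results are theoretical, and we report no experiments. The width in Theorem~\ref{th:main} is far too large to be used as stated, and we do not know whether the exponent $1/16$ in the trade-off can be improved. The width depends polynomially on $\Delta$ and on the elementwise constant $L_2$, so it is logarithmic in the problem size only when these stay bounded. We have not analyzed rounding errors, and our lower bounds concern the gradient tolerance alone. It would be useful to have a version that enlarges the sketch only when the corrector fails, in the way that \cite{BPPS} refreshes its subspace.

\appendix
\section{The frozen model for global minimization}\label{app}
The frozen model also retains global information. If it is minimized globally, the number of passes is, up to a logarithm, that of accelerated methods for smooth \emph{convex} minimization. We claim no bound on the work between passes in this case.

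\begin{theorem}
Suppose that {\rm AS.1--AS.3} hold, and let $\epsilon,R_0>0$ and $p\in(0,1/3)$. With unrestricted computation and $\tO(1+R_0\sqrt{L_1/\epsilon})$ passes, one can find a point $x$ such that
$$f(x)\le\min_{\|x'-x_0\|\le R_0}f(x')+\epsilon$$
with probability at least $1-3p$. The width is $b^2\log(2mb/p)$ times a factor that depends only on $L_1$, $L_2$, $\Delta$, $R_0$ and $\epsilon$, and is polynomial in $1/\epsilon$.
\end{theorem}
\begin{proof}
Take
$$\lambda=\min\Big\{L_1,\frac\epsilon{8R_0^2}\Big\},\quad R=\max\Big\{\sqrt{\frac{2\Delta}\lambda},\frac\lambda{L_2}\Big\},\quad\theta=\min\Big\{\frac\lambda{6L},\frac\epsilon{10LR^2}\Big\},$$
and define the other constants by \eqref{par}. The proofs of Lemmas~\ref{lem:jl} and~\ref{lem:val}, and the analysis of Step 2, use only $\theta\le\lambda/(6L)$. Run Steps 1--3 at $x_0$. A decrease of $\lambda R^2$ is impossible, so with probability at least $1-3p$ the model is built and \eqref{ME} and \eqref{jl} hold.

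Let $(a,\zeta)$ minimize $F(a,-C^T\zeta)$ subject to $\|\zeta\|_1\le K$. A minimizer exists, because \eqref{dec} and AS.3 show that this function is coercive in $a$. Return $x=x_0+s(a,\zeta)$.

The function $\hat f$ has a global minimizer $s_*=M(Za_*+v_*)$, and $\hat f(s_*)\le0$ implies $\|s_*\|\le R$. Stationarity of \eqref{fhat} in $v$ gives $v_*=-B^T\zeta_*$, where $\zeta_*=\nabla r(As_*)$ and $\|\zeta_*\|_1\le LR^2/2$. Thus $(a_*,\zeta_*)$ is feasible and $s_*=s(a_*,\zeta_*)$. By \eqref{dec} and \eqref{val},
$$f(x)-f(x_0)\le F(a_*,-C^T\zeta_*)+2L\theta R^2\le\hat f(s_*)+5L\theta R^2.$$
For $\|x'-x_0\|\le R_0$ we have $\hat f(s_*)\le f(x')-f(x_0)+\frac72\lambda R_0^2$. The two error terms add up to less than $\epsilon$.
\end{proof}

\end{document}
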